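# The Exact Erosion Threshold of Polynomial-Size Morphological Memories for Random Parity-Check Patterns

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

Morphological associative memories restore an eroded pixel by consulting a few surviving pixels that imply it. Both the direct approach and the kernel method work in this way. It is natural to hope that additional layers, feedback, or better weights would let a morphological network exploit the global structure of the stored patterns as well.

We settle this question for the words of a random parity-check code of any positive rate in which every bit enters $l\ge3$ checks. Each bit is displayed as a pair of complementary pixels. Iterating a two-layer memory with small kernels yields perfect recall with high probability below the peeling threshold of the code. We prove that above this threshold every network of increasing neurons that stores the patterns and has size at most $\exp(n^{1/4-\zeta})$ fails with high probability. Here $n$ is the word length, $\zeta>0$ is fixed, and the depth and the weights are arbitrary. Gaussian elimination succeeds up to a strictly larger noise level. We also construct other patterns for which a polynomial-size morphological memory corrects random pixel reversals at a small constant rate, although no such memory corrects purely erosive noise at any constant rate.

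**Keywords.** *Associative memories, morphological neural networks, kernel method, erosive noise, parity-check codes, monotone circuits.*

## 2 Introduction

Morphological associative memories were introduced by Ritter, Sussner, and Diaz de Leon [19]. Their neurons form maxima or minima of sums. The auto-associative memory $W_{XX}$ fixes any number of patterns and often removes erosive noise, while its dual $M_{XX}$ often removes dilative noise. Sussner [24] explained this success by the presence of surviving pixels that carry the same information as a lost one. In the same paper he analyzed the kernel method, which places an erosion layer in front of a dilation layer in order to cope with both kinds of noise. Ritter, Urcid, and Iancu [20] extended that method to gray-scale patterns.

Unlimited storage is useful only if the stored patterns can be recalled. We therefore ask how much noise the *best* morphological network of reasonable size can remove from a given large family of patterns. Parity-check patterns are a standard test case for memories of exponential capacity [7]. Their local constraints allow lost bits to be restored one at a time, a procedure known as peeling [13]. Peeling stops at a sharp noise threshold, although the surviving bits determine the pattern well beyond it.

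Our main result, Theorem 1, states that for random parity-check patterns the peeling threshold is the threshold of the whole class of polynomial-size morphological networks. The result permits arbitrary depth and arbitrary increasing activation functions, but no inhibition. Theorem 3 concerns the difficulty with mixed noise discussed in [24]. It shows that for deep networks and suitable patterns, balanced mixed noise is exponentially *easier* to correct than erosive noise.

Our networks are the monotone real circuits of Pudlák [17]. Exponential gaps between monotone and general computation go back to Tardos [25]. They have been transferred to hazard-free circuits [11] and to monotone neural networks [14]. The closest lower bounds combine Razborov's approximation method [18] with sunflowers and limited independence [4, 5, 6, 22]. In those arguments the accepted inputs are much sparser than the rejected ones. To locate a threshold exactly, we must allow an arbitrarily small difference in density.

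We retain the gate-by-gate scheme of [18] but use different approximators. Their construction rests on the convexity of entropy along Schrödinger bridges, due to Léonard [12] and Samson [21], which we adapt to a moving reference measure. The resulting rounding lemma is related to the removal lemma of Friedgut and Regev [9]. It leads to a theorem on locally independent words, in the spirit of Braverman's theorem for bounded-depth circuits [3]. Parity-check patterns are not locally independent. Section 7 shows that, as soon as peeling fails, their recall problem nevertheless contains a locally independent one.

## 3 Computational Basis

For a matrix $A$ and a vector $\mathbf x$, the max product and the min product are
$$(A\,\boxed{\vee}\,\mathbf x)_i=\bigvee_j(a_{ij}+x_j),\qquad (A\,\boxed{\wedge}\,\mathbf x)_i=\bigwedge_j(a_{ij}+x_j).$$
A morphological network is a composition of such maps. On binary vectors, weights in $\{0,1\}$ or $\{0,-1\}$ realize the minimum or maximum of any nonempty set of entries.

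**Definition** *An* increasing network *is a sequence of nodes, some of which are designated as outputs. Each node is an input pixel, a constant, or $\phi(G',G'')$, where $G',G''$ are earlier nodes and $\phi:\mathbb R^2\to\mathbb R$ is nondecreasing in both arguments. The* size *is the number of nodes, including the inputs.*

A morphological network with $N$ neurons and inputs, iterated $T$ times, has size $O(TN^2)$ in this sense. The same holds if we add thresholds or sums with nonnegative weights.

Let $P=\{*,0,1\}^n$ be the set of partial words. We identify $\mathbf x\in P$ with the image on $2n$ pixels in which pixel $(i,\sigma)$ has value 1 (black) if and only if $x_i=\sigma$. Thus $\mathbf a\le\mathbf b$ means that $\mathbf b$ arises from $\mathbf a$ by filling in stars.

*Erosive noise at rate $\rho$* deletes each black pixel independently with probability $\rho$. In other words, it replaces bits by stars. We denote the result by $\mathbf x_\rho$. A network $F$ *stores* a set $X\subseteq\{0,1\}^n$ if $F(\mathbf x)=\mathbf x$ for all $\mathbf x\in X$. Its *recall probability* is $\Pr[F(\mathbf x_\rho)=\mathbf x]$ for uniform $\mathbf x\in X$. By duality, every statement below has a counterpart for dilative noise.

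## 4 Morphological Memories for Parity-Check Patterns

Fix an integer $l\ge3$ and a number $\Delta>1$. Choose $n=\lfloor\Delta m\rfloor$ edges $e_1,\dots,e_n$ independently and uniformly among the $l$-element subsets of a set of $m$ vertices. The patterns are
$$X=\Big\{\mathbf x\in\{0,1\}^n:\ \sum_{i:\,v\in e_i}x_i\equiv0\pmod 2\ \text{ for every vertex }v\Big\}.\tag{1}$$
There are at least $2^{n-m}$ of them. We write "w.h.p." for "with probability tending to 1 as $m\to\infty$". W.h.p. all vertex degrees are at most $\ln m$.

The *core* of a hypergraph is its largest subhypergraph of minimum degree at least 2. A set of core vertices is *even* if it meets every core edge in an even number of vertices. Put
$$\chi(\lambda)=\frac{\lambda}{l(1-e^{-\lambda})^{l-1}},\qquad c_{\rm peel}=\min_{\lambda>0}\chi(\lambda).$$
We use three known facts about a hypergraph with $\lfloor cm\rfloor$ random edges.

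**(F1)** [15] If $c<c_{\rm peel}$, the core is empty w.h.p. If $c>c_{\rm peel}$ and $\lambda$ is the larger root of $\chi(\lambda)=c$, then w.h.p. the core has $(1-e^{-\lambda}-\lambda e^{-\lambda}+o(1))m$ vertices and $(c(1-e^{-\lambda})^l+o(1))m$ edges.

**(F2)** [8, 16] These two fractions coincide at a value $c_{\rm lin}\in(c_{\rm peel},1)$. If $c<c_{\rm lin}$, the incidence vectors of the edges are linearly independent over $\mathbb F_2$ w.h.p.

**(F3)** [10], see also [1]. If $c_{\rm peel}<c<c_{\rm lin}$, there is $\xi>0$ such that w.h.p. the even sets of size at most $\xi m$ together cover only $o(m)$ vertices.

| $l$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $c_{\rm peel}$ | 0.818 | 0.772 | 0.702 | 0.637 |
| $c_{\rm lin}$ | 0.918 | 0.977 | 0.992 | 0.997 |

Table 1: The two thresholds. Division by $\Delta$ gives the corresponding noise rates.

**Theorem 1** *Fix $0<c<\Delta$ and $0<\zeta<1/4$, and let $\rho=c/\Delta$. W.h.p. the set $X$ of Equation 1 has the following properties under erosive noise at rate $\rho$.*

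*(a) If $c<c_{\rm peel}$, there are matrices $M$ and $W$ of polynomial size such that $n$ iterations of $\mathbf x\mapsto W\,\boxed{\vee}\,(M\,\boxed{\wedge}\,\mathbf x)$ store $X$ and have recall probability $1-o(1)$.*

*(b) If $c<c_{\rm lin}$, Gaussian elimination recalls the pattern with probability $1-o(1)$. So does a two-layer morphological memory of exponential size that stores $X$.*

*(c) If $c>c_{\rm peel}$, every increasing network of size at most $\exp(n^{1/4-\zeta})$ that stores $X$ has recall probability $o(1)$.*

**Proof of (a) and (b).** Consider a vertex, an edge $i$ through it, and an assignment of bits to the other edges through it. Provide a hidden neuron that takes the minimum of the pixels describing this assignment. Connect it to the output pixel $(i,\sigma)$, where $\sigma$ is the bit forced by the check. (For a vertex of degree 1, this neuron is the constant 1.) Further hidden neurons copy the input to the output. The degree bound makes the number of neurons polynomial.

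The iteration never produces a wrong pixel. It stops only when the starred edges form the core of the initially starred hypergraph. By (F1), this core is empty with probability $1-o(1)$ over the code and the noise. Markov's inequality gives (a).

In (b), the starred edges are linearly independent by (F2), so the checks determine the missing bits. For the morphological memory, provide a hidden neuron for every partial word that lies below exactly one pattern, and connect it to the black pixels of that pattern.

Q.E.D.

The next three sections prove (c).

## 5 Rounding of Increasing Functions

Fix $0<\varepsilon\le1/4$ and an integer $L\ge1$. Put $\eta=\varepsilon/(500L)$ and $r(t)=(2-t)\varepsilon$ for $0\le t\le1$. Let $\mu_t$ be the product measure on $P$ under which each entry is a star with probability $r(t)$ and a fair bit otherwise.

We need two slight random perturbations of a word $\mathbf x$, both acting independently on the entries.

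- $\mathbf x^+$ fills each star with a fair bit with probability $\eta/2$. This carries $\mu_0$ to $\mu_\eta$.
- $\mathbf x^-$ replaces each bit by a star with probability $\varepsilon\eta/(1-\varepsilon)$. This carries $\mu_1$ to $\mu_{1-\eta}$.

The first lemma says that an order relation between distributions close to $\mu_0$ and $\mu_1$ approximately survives these perturbations. We write $\mathrm{KL}$ for relative entropy.

**Lemma 1** *Let $h,\theta:P\to\mathbb R$ be increasing. Let $(\mathbf a,\mathbf b)$ be a random pair with $\mathbf a\le\mathbf b$ and $\theta(\mathbf a)=\theta(\mathbf b)$. Suppose that its marginals $\alpha,\beta$ satisfy $\mathrm{KL}(\alpha\|\mu_0)\le L$ and $\mathrm{KL}(\beta\|\mu_1)\le L$. Then*
$$\Pr[h(\mathbf a^+)\ge\theta(\mathbf a)]\le\Pr[h(\mathbf b^-)\ge\theta(\mathbf b)]+\tfrac13.\tag{2}$$

**Proof.** Let $S=\{(a,b):a\le b,\ \theta(a)=\theta(b)\}$. We prove (2) with $0.32$ in place of $1/3$, for relative entropies up to $L'=1.01L$. After mixing in a little of the uniform distribution on $S$, we may therefore assume that the pair has full support on $S$.

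Both sides of (2) depend only on the marginals. Replace the joint law by the distribution of maximal entropy on $S$ with these marginals. It is positive on $S$. By Lagrange multipliers it has the form $u(a)v(b)$ with $u,v>0$. Writing $|z|$ for the number of bits in $z$, put
$$f_t(z)=\sum_{(a,z)\in S}u(a)\,t^{|z|-|a|},\qquad g_t(z)=\sum_{(z,b)\in S}v(b)(1-t)^{|b|-|z|},\qquad\nu_t=f_tg_t.$$
Then $\nu_t$ is the law of the word obtained from $\mathbf a$ by copying each missing bit of $\mathbf b$ with probability $t$. Let $E_t$ denote expectation under $\nu_t$. We see that $\nu_0=\alpha$, that $\nu_1=\beta$, that $N(t)=E_t|z|$ is affine, and that $\nu_t(h\ge\theta)$ is nondecreasing.

For $e=(i,\sigma)$ and $z_i=*$, let $z^e$ result from filling in $\sigma$ at position $i$. Put $\lambda_e(z)=g_t(z^e)/g_t(z)$. For $z_i\ne*$, let $\kappa_i(z)$ be the corresponding ratio of $f_t$ for starring position $i$. Either rate is defined to be zero if the move is impossible or changes $\theta$. Differentiation gives
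$$\partial_tg_t=-g_t\sum_e\lambda_e,\qquad\partial_tf_t=f_t\sum_i\kappa_i.$$
Moreover, $\nu_t(z)\lambda_e(z)=\nu_t(z^e)\kappa_i(z^e)$. Hence $\nu_t$ is the law at time $t$ of the Markov chain with rates $\lambda_e$, and also of the reversed chain with rates $\kappa_i$. In particular, $N'=E_t\sum\lambda_e=E_t\sum\kappa_i$.

Put $\varphi=E_t\ln g_t$, $\psi=E_t\ln f_t$, and $\omega(x)=x\ln x-x$. Then $\varphi'=E_t\sum_e\omega(\lambda_e)$. Since $\theta$ is increasing, we have
$$\lambda_e(z)\lambda_{e'}(z^e)=\lambda_{e'}(z)\lambda_e(z^{e'}),$$
where a product is read as zero if its first factor vanishes. Consequently $\partial_t\lambda_e(z)=\sum_{e'}\lambda_{e'}(z)\big(\lambda_e(z)-\lambda_e(z^{e'})\big)$. With $\ell(x,y)=x\ln(x/y)-x+y\ge0$, we obtain
$$\varphi''=E_t\sum_{e,e'}\lambda_{e'}(z)\,\ell\big(\lambda_e(z^{e'}),\lambda_e(z)\big)\ \ge\ E_t\sum_i(\lambda_{i0}+\lambda_{i1})^2.\tag{3}$$
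The first sum runs over moves of positive rate. The inequality retains the pairs $e,e'$ at the same position, for which $\lambda_e(z^{e'})=0$. The same computation in reversed time gives
$$\psi'=-E_t\sum_i\omega(\kappa_i),\qquad\psi''\ge E_t\sum_i\kappa_i^2.\tag{4}$$

The rates belonging to the product measures $\mu_t$ are $\bar\lambda=\varepsilon/(2r)$ and $\bar\kappa=\varepsilon/(1-r)$. They satisfy $\bar\lambda'=2\bar\lambda^2$ and $\bar\kappa'=-\bar\kappa^2$. Define
$$I^+=E_t\sum_{i:z_i=*}\sum_\sigma\ell(\lambda_{i\sigma},\bar\lambda)=\varphi'-N'\ln\bar\lambda+2(n-N)\bar\lambda,$$
$$I^-=E_t\sum_{i:z_i\ne*}\ell(\kappa_i,\bar\kappa)=-\psi'-N'\ln\bar\kappa+N\bar\kappa.$$
Equations 3 and 4 and the inequality $\ell(x,y)\le(x-y)^2/y$ yield
$$(I^+)'\ge E_t\sum_{i:z_i=*}(\lambda_{i0}+\lambda_{i1}-2\bar\lambda)^2\ge0,\qquad-(I^-)'\ge E_t\sum_{i:z_i\ne*}(\kappa_i-\bar\kappa)^2\ge\varepsilon I^-.$$
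Now consider
$$R(t)=\mathrm{KL}(\nu_t\|\mu_t)=\varphi+\psi-N\ln\tfrac{1-r}2-(n-N)\ln r.$$
Its derivative is $R'=I^+-I^-$, so $R''\ge\varepsilon I^-$. Thus $R$ is convex with values in $[0,L']$, and
$$\tfrac\varepsilon4I^-(\tfrac12)\le R'(\tfrac12)-R'(\tfrac14)\le2L'+4L'.$$
Also $I^+(\frac12)=I^-(\frac12)+R'(\frac12)$. By monotonicity, $I^+\le25L'/\varepsilon$ on $[0,\frac12]$ and $I^-\le25L'/\varepsilon$ on $[\frac12,1]$.

Start the chains with rates $\lambda_e$ and $\bar\lambda$ from $\mathbf a$. The second one is at $\mathbf a^+$ at time $\eta$. The relative entropy of their path laws on $[0,\eta]$ is $\int_0^\eta I^+\,dt\le1.01/20$. By Pinsker's inequality, their total variation distance is below $0.16$. The same holds for the reversed chains started from $\mathbf b$. Since the rates $\lambda_e$ and $\kappa_i$ preserve $\theta$,
$$\Pr[h(\mathbf a^+)\ge\theta(\mathbf a)]-0.16\le\nu_\eta(h\ge\theta)\le\nu_{1-\eta}(h\ge\theta)\le\Pr[h(\mathbf b^-)\ge\theta(\mathbf b)]+0.16.$$

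Q.E.D.

**Lemma 2** *For every increasing $h:P\to\mathbb R$ there is an increasing $h^\circ:P\to\mathbb R$ with the following properties.*

1. *$\Pr[h(\mathbf x^+)>h^\circ(\mathbf x)]\le2/3$ for all $\mathbf x$ outside a set of $\mu_0$-measure at most $2ne^{-L}$.*
2. *$\Pr[h(\mathbf x^-)<h^\circ(\mathbf x)]\le2/3$ for all $\mathbf x$ outside a set of $\mu_1$-measure at most $2ne^{-L}$.*

**Proof.** After an increasing relabeling, $h$ takes values in $\{0,\dots,4^n-1\}$. We determine $h^\circ$ by $2n$ bisections. At each stage every word has a dyadic interval. These intervals have equal lengths and depend increasingly on the word. Initially each is the whole range.

Let $\theta(\mathbf x)$ be the first element of the upper half of the interval of $\mathbf x$. Put
$$A=\{a:\Pr[h(a^+)\ge\theta(a)]>\tfrac23\},\qquad B=\{b:\Pr[h(b^-)\ge\theta(b)]<\tfrac13\}.$$
Form a bipartite graph by joining $a\in A$ to $b\in B$ if $a\le b$ and $\theta(a)=\theta(b)$. Give the vertices the capacities $\mu_0(a)$ and $\mu_1(b)$.

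A flow of value at least $e^{-L}$ would, after normalization, be a random pair whose marginals have densities at most $e^L$. This contradicts Lemma 1. By the max-flow min-cut theorem, there is a vertex cover $A_0\cup B_0$ with $\mu_0(A_0)+\mu_1(B_0)<e^{-L}$.

Give $\mathbf x$ the upper half of its interval if some $a\in A\setminus A_0$ satisfies $a\le\mathbf x$ and $\theta(a)=\theta(\mathbf x)$. Otherwise give it the lower half. The new assignment is increasing. Words in $A\setminus A_0$ receive the upper half, and words in $B\setminus B_0$ receive the lower half.

Suppose that $\mathbf x$ avoids the sets $A_0$ of all stages. By induction, $h(\mathbf x^+)$ lies above the current interval of $\mathbf x$ with probability at most $2/3$. Dually, if $\mathbf x$ avoids all sets $B_0$, then $h(\mathbf x^-)$ lies below it with probability at most $2/3$. The final intervals are singletons, and they define $h^\circ$.

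Q.E.D.

## 6 Increasing Networks on Locally Independent Words

Lemma 2 concerns product measures. We use polynomials of low degree to apply it to words that are only locally independent.

In the next three lemmas, either $\mu=\mu_0$ and $\mathbf z=\mathbf x^+$, or $\mu=\mu_1$ and $\mathbf z=\mathbf x^-$. For $C\subseteq P$ put $p_C(\mathbf x)=\Pr[\mathbf z\in C\mid\mathbf x]$. A function has *degree* at most $D$ if it is a sum of functions of at most $D$ entries each. Let $\Pi_D$ be the orthogonal projection onto these functions in $L^2(\mu)$, and put $\tau=\varepsilon\eta/2$.

**Lemma 3** *Let $C_1,\dots,C_j$ run independently through $j$ partitions of $P$, and write $q=p_{C_1}\cdots p_{C_j}$. Then, for every $D$,*
$$\sum\|q-\Pi_Dq\|^2\le(1+\tau/j)^{-D}.$$

**Proof.** First consider a single entry. Let $Q_z$ be multiplication by $\Pr[z\mid x]$. Define a self-adjoint operator $B_z$ by
$$\langle f,B_zf\rangle=\Pr[z]\operatorname{Var}(f(x)\mid z).$$
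Then $0\preceq B_z\preceq Q_z$ and $\sum_zQ_z=I$. The operator $B=\sum_zB_z$ annihilates constants.

We claim that $\langle f,Bf\rangle\ge\tau\operatorname{Var}f$. For $\mathbf x^-$, this follows from $\Pr[*\mid x]\ge\tau$ for all $x$. For $\mathbf x^+$, the pairs $(x,z)=(*,\sigma)$ and $(\sigma,\sigma)$ both have probability at least $\tau$. Hence $\langle f,Bf\rangle\ge\frac\tau2\sum_\sigma(f(\sigma)-f(*))^2\ge\tau\operatorname{Var}f$.

For $u>0$ put $S_z=Q_z-B_z/(u+1)$ and $T_z=Q_z+B_z/u$. Then
$$\begin{pmatrix}S_z&Q_z\\Q_z&T_z\end{pmatrix}=\begin{pmatrix}1&1\\1&1\end{pmatrix}\otimes(Q_z-B_z)+\begin{pmatrix}\frac u{u+1}&1\\1&\frac{u+1}u\end{pmatrix}\otimes B_z\ \succeq\ 0.$$
Blockwise tensor products of such matrices are positive semidefinite, since they are principal submatrices of the full tensor products. Take the product over all $n$ entries and sum over $\mathbf z\in C$. With $S_C,T_C$ denoting the resulting diagonal blocks, we obtain
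$$\langle g,p_Cf\rangle^2\le\langle g,S_Cg\rangle\langle f,T_Cf\rangle.\tag{5}$$

Let $\Gamma_u=(I+B/u)^{\otimes n}$ and $\|f\|_u^2=\langle f,\Gamma_uf\rangle$. We have $S_C\preceq(I-B/(u+1))^{\otimes n}\preceq\Gamma_{u+1}^{-1}$. Over a partition, $\sum_CT_C=\Gamma_u$. The choice $g=\Gamma_{u+1}(p_Cf)$ in Equation 5 therefore gives
$$\sum_C\|p_Cf\|_{u+1}^2\le\|f\|_u^2.$$
Apply this inequality $j$ times, starting from $f=1$, and let $u\to0$. We obtain $\sum\|q\|_j^2\le1$. Finally, $\Gamma_j$ commutes with $\Pi_D$ and is at least $(1+\tau/j)^D$ on the kernel of $\Pi_D$.

Q.E.D.

The next lemma is the dyadic argument of Rademacher and Menshov. It lets us treat all thresholds of a real-valued node at once.

**Lemma 4** *Let $\Omega_1,\dots,\Omega_j$ be sets of at most $4^n$ real numbers each. Let the random variable $\Lambda(I_1,\dots,I_j)$ be additive in each set $I_k\subseteq\Omega_k$. Suppose that $\sum E\Lambda^2\le w$ whenever the $I_k$ run through partitions. Then, for $\beta>0$,*
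$$\Pr\big[\,|\Lambda(I_1,\dots,I_j)|>\beta\text{ for some half-lines }I_k\,\big]\le(2n+1)^{2j}w/\beta^2.$$

**Proof.** Number the elements of each $\Omega_k$ in increasing order. A half-line is a disjoint union of dyadic intervals, at most one for each of $2n+1$ lengths. By the Cauchy–Schwarz inequality, $\max\Lambda^2$ is at most $(2n+1)^j$ times the sum of $\Lambda^2$ over all tuples of dyadic intervals. This sum has expectation at most $(2n+1)^jw$. Markov's inequality completes the proof.

Q.E.D.

Now fix
$$w=(2n+1)^{-7L},\qquad D_0=\Big\lceil\frac{6L}\tau\ln\frac1w\Big\rceil,\qquad D=\Big\lceil\frac2\tau\Big(D_0\ln\big(1+\tfrac n\varepsilon\big)+\ln\frac1w\Big)\Big\rceil,$$
and write $\tilde f=\Pi_Df$. Note that $D=O(\varepsilon^{-4}L^4\ln^2(n/\varepsilon))$.

Let $\mathbf y$ be a random partial word whose marginals on any $4D$ or fewer positions agree with those of $\mu$. Then
$$Ef(\mathbf y)^2=\|f\|^2\quad\text{for every }f\text{ of degree at most }2D.\tag{6}$$
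We show that truncation followed by evaluation at $\mathbf y$ nearly preserves products.

**Lemma 5** *Let $2\le j\le3L$, and let $h_1,\dots,h_j$ be real functions on $P$. Outside an event of probability at most $10\beta^{-2}(2n+1)^{-L}$, the following holds for all half-lines $I_1,\dots,I_j$. If $p=p_{\{h_j\in I_j\}}$ and $q=\prod_{k<j}p_{\{h_k\in I_k\}}$, then*
$$|\widetilde{pq}(\mathbf y)-\tilde p(\mathbf y)\tilde q(\mathbf y)|\le\beta\,(1+|\tilde p(\mathbf y)|).$$

**Proof.** Put $q_0=\Pi_{D_0}q$. We have $\tilde p\tilde q-\widetilde{pq}=\tilde pR_1+R_2$, where
$$R_1=\tilde q-q_0,\qquad R_2=\tilde pq_0-\widetilde{pq}=(\tilde p-p)q_0+p(q_0-q)+(pq-\widetilde{pq}).$$
Both $R_1$ and $R_2$ have degree at most $2D$ and are additive in the sets on which they depend. Let these sets run through partitions. Lemma 3 gives $\sum\|R_1\|^2\le w$. Since $\sum p^2\le1$ pointwise, it gives the same bound for each of the last two terms of $R_2$.

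Every one-entry probability under $\mu$ is at least $\varepsilon$. Expansion in an orthonormal product basis and the Cauchy–Schwarz inequality thus yield $\|q_0\|_\infty^2\le(1+n/\varepsilon)^{D_0}\|q\|^2$. As $\sum\|q\|^2\le1$, Lemma 3 implies
$$\sum\|(\tilde p-p)q_0\|^2\le(1+\tau)^{-D}(1+n/\varepsilon)^{D_0}\le w.$$
Therefore $\sum\|R_2\|^2\le9w$. Apply Equation 6 and Lemma 4 to $R_1(\mathbf y)$ and $R_2(\mathbf y)$.

Q.E.D.

A random binary word is *$d$-wise independent* if any $d$ or fewer of its entries are independent fair bits.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $G$ be a node of an increasing network of size $s$. Let $0<\rho\le1$ and $0<\delta\le1/2$, and let $\mathbf a,\mathbf b\in\{0,1\}^n$ each be $d$-wise independent, where*
$$d\ge C\rho^{-4}\ln^4(s/\delta)\ln^2(2n/\rho).\tag{7}$$
*Then $\Pr[G(\mathbf a_\rho)\ge1]\le\Pr[G(\mathbf b)\ge1]+\delta$.*

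**Proof.** After adding a threshold node, we may assume that the output is binary. Put
$$\varepsilon=\rho/4,\qquad L=\lceil C_1\ln(s/\delta)\rceil,\qquad\gamma=\delta/(8L),\qquad\beta=\gamma/(14L),$$
where $C_1$ is a large constant. For large $C$ we have $d\ge4D$. By monotonicity it suffices to compare $\mathbf a_{2\varepsilon}$ with $\mathbf b_\varepsilon$. These words satisfy Equation 6 for $\mu_0$ and $\mu_1$, respectively.

Assign an increasing function $h_G$ to every node $G$. For pixels and constants, put $h_G=G$. For $G=\phi(G',G'')$, put $h_G=\phi(h_{G'}^\circ,h_{G''}^\circ)$, using Lemma 2.

Consider first $\mu=\mu_0$ and $\mathbf y=\mathbf a_{2\varepsilon}$. We claim that, outside an event of probability at most $\delta/4$, every node satisfies
$$\big|1-\tilde p_{\{h_G\ge\theta\}}(\mathbf y)\big|\le\gamma\qquad\text{for }\theta=G(\mathbf y).\tag{8}$$
For pixels and constants, the function $p_{\{h_G\ge\theta\}}$ has degree at most 1 and equals 1 at $\mathbf y$.

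Let $G=\phi(G',G'')$. Given $\theta',\theta''$, put $\theta=\phi(\theta',\theta'')$ and list the $2L+1$ factors
$$p_1=p_{\{h_G<\theta\}},\qquad p_2=\dots=p_{L+1}=p_{\{h_{G'}\ge\theta'\}},\qquad p_{L+2}=\dots=p_{2L+1}=p_{\{h_{G''}\ge\theta''\}}.$$
Write $q_j=p_1\cdots p_j$. We first show that $\tilde q_{2L+1}(\mathbf y)$ is small.

Draw $\mathbf x$ from $\mu_0$, and draw $2L+1$ conditionally independent copies of $\mathbf x^+$. Let $Y$ be the value of $h_G$ on the first copy. Let $Y'$ be the minimum of $h_{G'}$ on the next $L$ copies, and $Y''$ the minimum of $h_{G''}$ on the last $L$. Consider the event $V=\{Y<\phi(Y',Y'')\}$. Since $Y\ge h_G(\mathbf x)$, this event forces $Y'>h_{G'}^\circ(\mathbf x)$ or $Y''>h_{G''}^\circ(\mathbf x)$. By Lemma 2,
$$\Pr[V]\le2\big(2ne^{-L}+(2/3)^L\big)\le6n(2/3)^L.$$

For sets $I,I',I''$, truncate the function $\Pr[V,\ Y\in I,\ Y'\in I',\ Y''\in I''\mid\mathbf x]$ and evaluate it at $\mathbf y$. By Equation 6, the result satisfies the hypothesis of Lemma 4 with the bound $\Pr[V]$. For the half-lines $(-\infty,\theta)$, $[\theta',\infty)$, $[\theta'',\infty)$, the condition $V$ is automatic and the function is $q_{2L+1}$. Hence $|\tilde q_{2L+1}(\mathbf y)|\le\beta$ for all $\theta',\theta''$, except with probability $6n(2n+1)^6(2/3)^L\beta^{-2}$.

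Exclude this event for every node, together with the events of Lemma 5 for $j=2,\dots,2L+1$. The total probability is at most
$$(s+1)\beta^{-2}\big[6n(2n+1)^6(2/3)^L+20L(2n+1)^{-L}\big].$$
Since $s\ge2n$, this is at most $\delta/4$ for large $C_1$.

Now assume (8) for $G'$ and $G''$, and take $\theta'=G'(\mathbf y)$ and $\theta''=G''(\mathbf y)$. For $j\ge2$ we have $|1-\tilde p_j(\mathbf y)|\le\gamma$. Lemma 5 gives
$$|\tilde q_{j-1}(\mathbf y)|\le\big(|\tilde q_j(\mathbf y)|+3\beta\big)/(1-\gamma).$$
Consequently $|\tilde p_1(\mathbf y)|\le(1-\gamma)^{-2L}(1+6L)\beta\le14L\beta=\gamma$. This is (8) for $G$, and the claim follows by induction.

Let $G$ be the output and $h=h_G$. Equations 6 and 8 and Markov's inequality give
$$\Pr[G(\mathbf a_{2\varepsilon})=1]\le\frac\delta4+\frac{\|p_{\{h=1\}}\|^2}{(1-\gamma)^2}\le\frac\delta4+\frac{\mu_\eta(h=1)}{(1-\gamma)^2}.$$
The dual argument uses the same functions $h_G$, with $\mu_1$, $\mathbf x^-$, and the second part of Lemma 2. It gives
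$$\Pr[G(\mathbf b_\varepsilon)=0]\le\frac\delta4+\frac{\mu_{1-\eta}(h=0)}{(1-\gamma)^2}.$$
Since $h$ is increasing, $\mu_\eta(h=1)+\mu_{1-\eta}(h=0)\le1$. The two probabilities therefore sum to at most $1+\delta$.

Q.E.D.

**Corollary 1** *Suppose that a uniform member of $X\subseteq\{0,1\}^n$ is $(d+1)$-wise independent, and that Equation 7 holds with $\delta=n^{-2}$. Then every increasing network of size $s$ that stores $X$ has recall probability at most $1/n+(1-\rho)^n$.*

**Proof.** Fix a star at position $i$ and consider the output pixel $(i,\sigma)$. Apply Theorem 2 to the other bits, conditioned on $x_i=\sigma$ for $\mathbf a$ and on $x_i\ne\sigma$ for $\mathbf b$. Since the network stores $X$, the output on $\mathbf b$ is at most 0. Thus each starred bit is restored with probability at most $\delta$. Sum over $i$.

Q.E.D.

## 7 Failure of Recall above the Peeling Threshold

We return to the setting of Theorem 1 and assume $c>c_{\rm peel}$. Corollary 1 does not apply, because every check is a short dependence among the bits. We will pass to a subcode whose surviving bits are short sums of locally independent bits.

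Choose constants $c_0,c_1$ with
$$c_{\rm peel}<c_0<\min(c,c_{\rm lin}),\qquad0<c_1<\min(c-c_0,\,1-c_{\rm lin}).$$
A constant $c'\in(c_0,c_{\rm lin})$ will be chosen in Lemma 7. Select disjoint random sets of $\lfloor c_0m\rfloor$ *red*, $\lfloor c'm\rfloor-\lfloor c_0m\rfloor$ *blue*, and $\lfloor c_1m\rfloor$ *green* edges. Let $H$ be the hypergraph of red and blue edges.

Let $K$ be the vertex set of the red core. Take $\xi$ from (F3) for the density $c_0$, and let $K_0$ be the union of the even sets of size at most $\xi m$ in the red core.

Starting from $B_0=K\setminus K_0$, define $B_{t+1}$ by adding to $B_t$ every vertex $v\notin K\cup B_t$ that lies in an edge of $H$ whose other vertices all belong to $B_t$. Choose one such edge and call it the *pivot* of $v$.

**Lemma 6** *For every $\beta>0$ there is a constant $T\ge1$ such that w.h.p. all but $\beta m$ edges of the core of $H$ lie inside $B_T$.*

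**Proof.** The hypergraph $H$ converges locally in probability to a branching tree. Each vertex of the tree has independent Poisson numbers of red and blue child edges, with means $lc_0$ and $l(c'-c_0)$. Each edge has $l-1$ children.

Call a vertex *supported* if it is the root of an infinite subtree in which every vertex retains a child edge together with all its children. Define *red-supported* using red edges only. The probabilities of these properties are the largest roots $q'$ and $q_0$ of $q=1-\exp(-lc'q^{l-1})$ and $q=1-\exp(-lc_0q^{l-1})$. Thus $q'=1-e^{-\lambda'}$ and $q_0=1-e^{-\lambda_0}$, where $\lambda',\lambda_0$ are the larger roots of $\chi=c'$ and $\chi=c_0$.

A child edge is supporting if all its children are supported. The root survives all rounds of deleting vertices of degree less than 2 exactly if it has two supporting child edges. The probability of this event is the vertex fraction in (F1). A bounded number of rounds therefore approximates the core of $H$ up to an arbitrarily small fraction of the vertices. The same holds for the red core. Hence local convergence persists when both cores are marked. The set $K_0$ has size $o(m)$ and does not affect the limit.

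Define the *derived* vertices of the tree as the smallest class with the following two properties.

- A vertex with two red child edges, all of whose children are red-supported, is derived. Such a vertex belongs to $K$.
- A vertex with a child edge whose children are all derived is derived.

Every derived vertex is supported and belongs to some $B_t$.

Explore a red-supported vertex by following its red supporting edge if there is exactly one, and stopping if there are more. This is a branching process with mean offspring $(l-1)\lambda_0/(e^{\lambda_0}-1)$. The mean is below 1, because $\chi'(\lambda_0)>0$. So almost surely every red-supported vertex is derived.

Let $q=1-e^{-\lambda}$ be the probability of being derived. We have shown that $q_0\le q\le q'$. The second property gives $q\ge1-\exp(-lc'q^{l-1})$, that is, $\chi(\lambda)\ge c'$. Since $\chi$ increases on $[\lambda_0,\infty)$, we conclude that $q=q'$.

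Hence almost surely every supported vertex is derived. The limiting fraction of core vertices outside $B_T$ thus tends to zero as $T\to\infty$. The degrees are uniformly integrable, so the same holds for the edges that meet these vertices.

Q.E.D.

Call an edge *active* if it is an edge of the red core, a green edge inside $B_0$, or an edge of $H$ inside $B_T$. Let $X_1$ consist of the words of $X$ that vanish on all other edges. Let $J$ be the set of active edges of $H$ that are neither pivots nor edges of the red core.

**Lemma 7** *There are constants $\beta>0$, $c'$, and $T$ such that w.h.p. the following holds. An active green edge $i$ exists, and the bits indexed by $J\cup\{i\}$ of a uniform word of $X_1$ are $\lfloor\beta m\rfloor$-wise independent.*

**Proof.** Put $\kappa=(\xi/3)^l$. Choose $0<\beta<1/4$ with $\beta+H_2(2\beta)<\kappa c_1$, where $H_2$ is the binary entropy function. By (F1) and (F2), we can choose $c'$ so close to $c_{\rm lin}$ that w.h.p. the edges of the core of $H$ are linearly independent and its vertices outnumber them by at most $\beta m$. Choose $T$ by Lemma 6.

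The map that sends a set of core vertices of $H$ to the set of core edges meeting it oddly has a kernel of dimension at most $\beta m$. Therefore at most $2^{(\beta+H_2(2\beta))m}$ such vertex sets meet at most $2\beta m$ core edges oddly. Let $\mathcal U$ consist of those of their intersections with $K$ that have more than $\xi m$ vertices. If $l$ is even, retain only those with at most $|K|/2$ vertices.

The family $\mathcal U$ depends only on $H$, so the green edges are independent of it. Fix $U\in\mathcal U$. A green edge lies inside $B_0$ and meets $U$ oddly with probability at least $\kappa$. For odd $l$, it suffices that all its vertices fall in $U\cap B_0$. For even $l$, let one vertex fall there and the others in $B_0\setminus U$. The sets used here have at least $\xi m/2$ vertices.

Fewer than two green edges have this property with probability $O(me^{-\kappa c_1m})$. By the union bound, w.h.p. every member of $\mathcal U$ meets at least two active green edges oddly. Since $B_0$ has linear size, w.h.p. an active green edge $i$ exists.

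Suppose that the bits in a set $Z\subseteq J\cup\{i\}$ with $|Z|\le\beta m$ sum to zero on all of $X_1$. We must show that $Z$ is empty. Every linear relation on the active bits is a sum of checks. Hence $Z$ is the set of active edges that meet some vertex set $U$ oddly. For even $l$, we may replace $U$ by its complement and assume $|U\cap K|\le|K|/2$.

No edge of the red core belongs to $Z$, so $U\cap K$ is even. All but $\beta m$ core edges of $H$ are active, so at most $2\beta m$ of them meet $U$ oddly. If $|U\cap K|>\xi m$, then $U\cap K\in\mathcal U$. In that case $Z$ contains two green edges, which is impossible.

Thus $U\cap K\subseteq K_0$, that is, $U\cap B_0=\emptyset$. Every pivot meets $U$ evenly, so induction on $t$ gives $U\cap B_T=\emptyset$. All edges of $J\cup\{i\}$ lie inside $B_T$, and therefore $Z=\emptyset$.

Q.E.D.

**Proof of Theorem 1(c).** By Markov's inequality, w.h.p. the hypergraph has degrees at most $\ln m$ and satisfies Lemma 7 for a $1-o(1)$ fraction of the colorings. Fix such a hypergraph, an increasing network $F$ of size at most $\exp(n^{1/4-\zeta})$ that stores $X$, and such a coloring.

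Let $\mathbf y\in X_1$. The check at a vertex $v\in B_T\setminus K$ expresses the bit of its pivot as a sum of bits of $J$ and of pivots of later vertices. Substituting repeatedly, we write every pivot bit as a sum of at most $A'=(\ln m)^T$ bits of $J$. We regard a bit of $J$ as a sum with one term. Each bit of $J$ occurs in at most $A=l^{T+1}$ of these sums.

Fix $\mathbf w\in X$, and write $\mathbf x=\mathbf w+\mathbf y$. We construct an increasing network $G$ whose input is a partial version of $\mathbf y_J$. It first forms the following partial word.

- The edges of the red core and the active green edges receive stars.
- An inactive edge $j$ receives $w_j$.
- A pivot or an edge of $J$ receives its bit of $\mathbf x$ if all terms of its sum are present, and a star otherwise.

This needs polynomially many nodes, since the two pixels of a sum $a+b$ are $(a_0\wedge b_0)\vee(a_1\wedge b_1)$ and $(a_0\wedge b_1)\vee(a_1\wedge b_0)$. The network $G$ then applies $F$ and outputs the pixel $(i,w_i+1)$.

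Let $\mathbf a$ and $\mathbf b$ be $\mathbf y_J$ for uniform $\mathbf y\in X_1$, conditioned on $y_i=1$ and $y_i=0$, respectively. By Lemma 7, both are $(\lfloor\beta m\rfloor-1)$-wise independent. On input $\mathbf b$, the word given to $F$ lies below $\mathbf x$, whose pixel $(i,w_i+1)$ is white. Hence $G(\mathbf b)\le0$.

Choose a constant $\gamma>0$ with $(c_0+c_1)/\Delta+2\gamma\le\rho$. Put $\rho'=(\gamma/A')^A=(\ln m)^{-O(1)}$. For large $m$, Equation 7 holds for $G$ with $\rho'$ and $\delta=1/n$. Theorem 2 gives
$$\Pr[G(\mathbf a_{\rho'})\ge1]\le1/n.\tag{9}$$

It remains to compare this experiment with independent erosive noise. Give each bit of $J$ exactly $A$ marks, and assign a different one of them to each sum containing that bit. Switch the marks on independently with probability $\gamma/A'$. Star a bit of $J$ if all its marks are on. This produces noise at rate $\rho'$.

Call an edge *hit* if a mark assigned to its sum is on. Edges are hit independently, each with probability at most $\gamma$. In the word given to $F$, every starred edge is red, green, or hit.

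Now let the coloring and $\mathbf w\in X$ be uniformly random. Then $\mathbf x$ is uniform on $X$ and independent of the colors and the marks. The red and green edges form a uniformly random set of prescribed size. With probability $1-o(1)$, it can be placed inside an independent sample of rate $(c_0+c_1)/\Delta+\gamma$. The hit edges can be placed inside a further independent sample of rate $\gamma$.

Consequently there is a coupling in which $\mathbf x_\rho$ lies below the word given to $F$ with probability $1-o(1)$. On this event, $F(\mathbf x_\rho)=\mathbf x$ implies $G(\mathbf a_{\rho'})\ge1$. By Equation 9, the recall probability is $o(1)$.

Q.E.D.

## 8 Simultaneous Erosive and Dilative Noise

The kernel method was illustrated in [24] by reversing each pixel at random. For a single layer, such noise is harder to remove than erosive noise. For deep networks the comparison can go the other way.

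We use two known results.

- There are $\alpha>0$ and, for infinitely many lengths $b$, binary linear codes with dimension and dual distance at least $\alpha b$ that can be decoded from $\alpha b$ errors in polynomial time [23, appendix by Guruswami].
- Given a Boolean circuit and a number $b$, consider the function that agrees with the circuit on inputs with exactly $b$ ones, equals 1 on heavier inputs, and equals 0 on lighter ones. This function has a network of minima and maxima of size polynomial in the size of the circuit and the number of inputs [2].

**Theorem 3** *There are $p_0>0$ and, for infinitely many $n$, sets $X\subseteq\{0,1\}^n$ of $2^{\Omega(n^{1/3})}$ patterns with the following properties.*

*(a) A morphological network of polynomial size stores $X$. For every $p\le p_0$, it recalls each pattern with probability $1-o(1)$ when each of the $2n$ pixels is reversed independently with probability $p$.*

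*(b) For every fixed $\rho>0$, each increasing network of size at most $\exp(n^{1/13})$ that stores $X$ has recall probability $o(1)$ under erosive noise at rate $\rho$.*

**Proof.** Let $E$ be the encoder of one of the above codes, and put $n=b^3$. Choose independent uniform invertible matrices $A_1,\dots,A_{b^2}$. Let $X$ consist of the words $(E(A_1\mathbf u),\dots,E(A_{b^2}\mathbf u))$.

A given nonempty set of fewer than $\alpha b$ bits sums to zero on all of $X$ with probability at most $1/(2^{\alpha b}-1)$. By the union bound, some choice of the matrices makes $X$ $\lfloor\alpha b/(2\log_2n)\rfloor$-wise independent. Corollary 1 gives (b).

For (a), put $p_0=\alpha/2$ and fix an output pixel. Each block of $2b$ pixels casts a vote. It votes 1 if it has more than $b$ black pixels and 0 if it has fewer. If it has exactly $b$, it decodes $\mathbf u$ from its pixels $(j,1)$ and votes for the resulting value of the output pixel. By [2], each vote is computed by a morphological network of polynomial size.

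An uncorrupted block has exactly $b$ black pixels. The noise changes this number by the difference of two independent, identically distributed binomial variables. This difference is symmetric and vanishes with probability $\Omega(b^{-1/2})$. Decoding fails with probability $e^{-\Omega(b)}$. Thus the $b^2$ votes are independent, and each is correct with probability $\frac12+\Omega(b^{-1/2})$.

A sorting network of minima and maxima computes their majority. By Hoeffding's inequality, the majority is wrong with probability $e^{-\Omega(b)}$. A union bound covers all output pixels. Without noise every vote is correct, so the network stores $X$.

Q.E.D.

## 9 Concluding Remarks

For random parity-check patterns, repeated local inference attains the erosion threshold of all polynomial-size morphological memories. Between $c_{\rm peel}$ and $c_{\rm lin}$, recall remains possible by linear algebra and by exponentially many kernels. Depth, feedback, and increasing activation functions do not bring the size below $\exp(n^{1/4-o(1)})$.

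We do not claim that the exponent $1/4$ is optimal. Theorem 1 is proved only for the ensemble of Equation 1, and it says nothing about networks with inhibition. Nor does it determine the threshold of these patterns under exactly balanced mixed noise. Theorem 3 shows that this last question requires a separate argument.
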